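\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\id}{\mathrm{id}}
\newcommand{\m}{\mathsf m}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{How accurately can ratings be aggregated? Sharp rates for the Wasserstein rating estimator via a Gaussian benchmark}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

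\begin{abstract}
Raban's rating estimator recovers the quality of items from $n$ users who differ both in their rating scales and in their preferences. Its known error bounds either depend on the number of items, or assume differentiable users and lose a factor $\sqrt{\log n}$. We show that, once tied ranks are averaged, the estimator is consistent for every distribution of qualities under the two assumptions that define consensus. Its mean squared error is $O(1/n+\m(n))$, where $\m(n)$ is the Bayes risk of a one-dimensional Gaussian problem determined by the consensus. For any finite set of items and any consensus with some disagreement, we prove a corresponding minimax lower bound, which matches up to a constant factor in the number of users. If the consensus curve has slope at least $\alpha$, the minimax root mean squared error has order $\min\{1,1/(\alpha\sqrt n)\}$. In that case we also obtain the exact asymptotic risk and a central limit theorem, with no regularity assumed of individual users.
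\end{abstract}

\section{Introduction}

Two people who give a film four stars need not think equally well of it, since one of them may give four stars to almost everything. Raban \cite{Rab} proposed a non-parametric framework for this situation and an estimator $R$ of item quality. The estimator moves all ratings to a common scale, orders the items by their average on that scale, and reads off scores from the Wasserstein barycenter of the users' rating distributions.

The main result of \cite{Rab} (Theorems 5.2 and 5.7 of the revised version) is the consistency of $R$, with two bounds on its expected $L^2$ error. For $M$ items whose expected rescaled ratings are $\delta$ apart, the bound is $\frac1{2\sqrt n}+4Me^{-n\delta^2/8}$. For a continuum of items, it is $O(\sqrt{\log n/n})$, under conditions which require each user's rescaled ratings to be a differentiable function of quality. Neither bound covers a large catalogue rated by idiosyncratic users.

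\begin{example}
Ratings lie in $[0,1]$, so $\delta\le 1/(M-1)$. The first bound therefore exceeds the trivial bound $1$ unless $n\ge 8(M-1)^2\log(4M)$. For $17{,}000$ films, this means more than $2\times10^{10}$ users. As for the second bound, suppose that qualities are uniform on $[0,1]$. Differentiability then forces each user to follow the consensus order exactly, to reverse it exactly, or to be indifferent among all items (Proposition~\ref{rigid}).
\end{example}

The question we take up is what governs the error when nothing is assumed beyond the definition of consensus.

\paragraph*{Our contributions.} Let $X$ be the quality of a random item, let $g(x)$ be the expected rescaled rating of an item of quality $x$, and let $Z$ be an independent standard Gaussian. Our answer is expressed through
\begin{equation}\label{mmse}
\m(s):=\inf_f\E\Big[\big(f(g(X)+Z/\sqrt s)-X\big)^2\Big],\qquad s>0,
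\end{equation}
where $f$ ranges over measurable functions.

Our first contribution is an upper bound for $\bar R$, the version of $R$ that averages over tied ranks. For every distribution of qualities, $\bar R$ is consistent and has root mean squared error at most
$$\frac1{2\sqrt n}+10\sqrt{\m(n)}.$$
If $g$ has slope at least $\alpha$, the second term can be replaced by $4/(\alpha\sqrt n)$. This removes from the bounds of \cite{Rab} the logarithm, the number of items, the support condition, and all regularity of individual users.

Our second contribution is a lower bound of order $n^{-1/2}+\sqrt{\m(Cn)}$ for all estimators. It holds separately for each finite set of qualities away from the ends of the scale and each curve $g$ that leaves room for disagreement, with an explicit $C$ that does not involve the number of items. Thus $\bar R$ adapts to the difficulty of each consensus without tuning.

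Our third contribution is the exact first-order behavior of $\bar R$ when the slope of $g$ is bounded below. The error caused by misordering items is then $o(n^{-1/2})$, and $\bar R$ has the same Gaussian limit as an oracle that is told the true order.

\paragraph*{Related work.} The framework, the estimator $R$, and the splitting of the error into scale and order are due to \cite{Rab}, whose bounds are the best we know of for this problem. When all users agree on the order, the problem is one of registration by increasing warps, as in \cite{PZ}. Estimation of the barycenter alone from sampled distributions is studied in \cite{BGKL,PSWG}, and its minimax rates were recently determined in \cite{BHP}. Those works concern the scale and do not assign scores to items.

Minimax rates for recovering a latent order are known in several other models, including seriation \cite{FMR}, noisy sorting \cite{MWR}, and crowd-sourcing \cite{PCV}. Our upper bound uses the classical fact that monotone rearrangement contracts $L^2$ distances, whose statistical use is developed in \cite{CFG09}. Our central limit theorem is in the spirit of the differentiability of rearrangement proved in \cite{CFG10}, although that result requires a smooth target and a continuous limiting perturbation.

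Comparing a problem with an unknown permutation to a scalar Bayes problem is a theme of compound decision theory; see \cite{GR,HNW,LH} for additive comparisons at a fixed noise level. We need a multiplicative comparison and allow the noise level to change. The change of measure we use for it is the one behind the constrained risk inequality of \cite{BL}.

\paragraph*{Definition of the estimator.} Let $F_k$ and $Q_k$ be the cumulative distribution function (CDF) and the quantile function of user $k$'s ratings, and put $\wh Q:=\frac1n\sum_kQ_k$.
\begin{itemize}
\item[] \textbf{Step 1.} (Primitive ratings): An item rated $r_1,\dots,r_n$ receives the score $R_0:=\frac1n\sum_k\wh Q(F_k(r_k))$. Let $\nu$ be the distribution of these scores across items.
\item[] \textbf{Step 2.} (Rescaling): An item with primitive rating $r$ receives the final score
$$\bar R:=\int_0^1\wh Q\big((1-\xi)F_\nu(r-)+\xi F_\nu(r)\big)\,d\xi.$$
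\end{itemize}
The estimator of \cite{Rab} has the same Step 1 and reports $R:=\wh Q(F_\nu(r))$. The two coincide if $\nu$ has no atoms, and also if there are $M$ equally weighted items with distinct primitive ratings. Some change to $R$ is needed in general: Example~\ref{counter} shows that it can be inconsistent.

\paragraph*{Outline.} Section~\ref{framework} recalls the framework. Section~\ref{tools} gives the two lemmas on which the upper bounds rest.

In Section~\ref{upper}, Theorem~\ref{consistency} gives consistency, Theorem~\ref{rates} gives rates, and Theorem~\ref{clt} gives the limit distribution.

In Section~\ref{lowersec}, Theorem~\ref{lower} gives the lower bound.

In Section~\ref{ties}, Theorem~\ref{original} improves the results of \cite{Rab} for the unmodified estimator $R$. Proofs are in the appendices.

\section{The framework for the ratings problem}\label{framework}

\subsection{Setup}

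Items are identified with their qualities, which have an unknown distribution $\mu$ on $[0,1]$. User $k$ gives item $x$ the rating $\phi_k(x)$, where $\phi_1,\phi_2,\ldots:[0,1]\to[0,1]$ are iid, jointly measurable random functions. We call $\mu$ together with the law of $\phi_1$ a \emph{population}. The statistician sees each item's vector of ratings and the distributions $\mu_k:=(\phi_k)_*\mu$, but sees no qualities. We treat complete data only.

Quantile functions are defined on $[0,1]$ by $Q_\lambda(u):=\inf\{x\in[0,1]:F_\lambda(x)\ge u\}$, and we write $Q:=Q_\mu$. The monotone coupling is optimal on the line, so $W_2(\lambda,\lambda')^2=\int_0^1(Q_\lambda-Q_{\lambda'})^2$. In particular, $\wh Q$ is the quantile function of the empirical barycenter $\wh\mu$ of $\mu_1,\dots,\mu_n$.

For the analysis, estimators are regarded as functions of the quality $x$. We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and measure the error of an estimator $T$ by
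$$\err(T):=\big(\E\|T-\id\|^2\big)^{1/2}.$$
This is at least the quantity $\E\|T-\id\|$ bounded in \cite{Rab}.

\subsection{Consensus assumptions}

Let $\psi_k:=Q\circ F_k\circ\phi_k$ be user $k$'s ratings on the consensus scale, and call $g(x):=\E[\psi_1(x)]$ the \emph{consensus curve}. The identifiability assumptions of \cite{Rab} are the following.
\begin{itemize}
\item[] (A1). (Scale): $\mu$ minimizes $\lambda\mapsto\E[W_2(\mu_1,\lambda)^2]$.
\item[] (A2). (Order): $g$ is strictly increasing on a Borel set $S$ with $\mu(S)=1$.
\end{itemize}
Assumption (A1) says that $\E Q_1=Q$ almost everywhere, and hence everywhere by left continuity. Consequently,
\begin{equation}\label{scale}
\E[W_2(\wh\mu,\mu)^2]=\frac vn,\qquad\text{where}\quad v:=\E[W_2(\mu_1,\mu)^2]=\int_0^1\Var(Q_1(u))\,du\le\frac14.
\end{equation}
Some of our statements use a quantitative form of (A2).
\begin{itemize}
\item[] (A2$_\alpha$). (Slope): $g(y)-g(x)\ge\alpha(y-x)$ for all $x<y$ in $S$, where $\alpha>0$.
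\end{itemize}
This constrains only the population average. Unless $\mu$ is purely atomic, \cite{Rab} also constrains every user.
\begin{itemize}
\item[] (A2$'$). (Regularity): $g$ and all $\psi_k$ are differentiable on $[0,1]$, and there are constants $\alpha>0$, $\beta\ge0$ with $g'\ge\alpha$ and $\psi_k'\ge-\beta$.
\end{itemize}
The next observation shows how much is gained by dropping (A2$'$).

\begin{proposition}\label{rigid}
If $\mu$ is Lebesgue measure and $\psi_k$ is differentiable on $[0,1]$, then $\psi_k$ is $\id$, $1-\id$, or the constant $1$.
\end{proposition}

From now on, $\m$ is defined by \eqref{mmse} with $X\sim\mu$. It depends only on $(\mu,g)$. It is nonincreasing, because one can always add noise to an observation.

\section{Sorting and concentration}\label{tools}

Fix the data. Let $X\sim\mu$ and $\xi\sim\mathrm{Unif}(0,1)$ be independent, and set
$$V:=(1-\xi)F_\nu(R_0(X)-)+\xi F_\nu(R_0(X)),\qquad X':=Q(V),\qquad D:=\big(\E_{X,\xi}|X'-X|^2\big)^{1/2}.$$
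Thus $X'$ is the score that item $X$ would receive from the estimated order and the true scale. We call $D\in[0,1]$ the \emph{ordering error}.

Step 2 uses the primitive ratings only through their order. It should therefore compete with every monotone way of converting them into scores, including ways that depend on the unknown population.

\begin{lemma}[Oracle inequality for sorting]\label{oracle}
For every realization of the data and every nondecreasing $f:\R\to[0,1]$,
$$\|\bar R-\id\|\le W_2(\wh\mu,\mu)+D,\qquad D\le2\|f\circ R_0-\id\|.$$
\end{lemma}

The expectation of $\|f\circ R_0-\id\|^2$ involves one item at a time. This is why we need neither a union bound over items nor regularity in $x$. The following estimates suffice.

\begin{lemma}[Fluctuations of primitive ratings]\label{conc}
Assume (A1), and put $e_n:=R_0-g$ and $K_{jk}:=Q_j\circ F_k\circ\phi_k$.
\begin{enumerate}[label=(\alph*)]
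\item For all $x$ and $t\ge0$, $\P(|e_n(x)|\ge t)\le2e^{2t-nt^2}$.
\item For all $x$ and every monotone $h:\R\to[0,\infty)$,
$$\E[h(R_0(x))]\le25\,\E[h(g(x)+Z/\sqrt n)].$$
In particular, $\E\int e_n^4\,d\mu\le75/n^2$.
\item For every orthogonal projection $\Pi$ of $L^2(\mu)$,
$$\big(\E\|\Pi e_n\|^2\big)^{1/2}\le\frac2{\sqrt n}\big(\E\|\Pi(K_{12}-g)\|^2\big)^{1/2}+\frac1n.$$
In particular, $\E\|e_n\|^2\le4/n$.
\end{enumerate}
\end{lemma}

\section{Rating estimation without regularity}\label{upper}

\subsection{Consistency and rates of convergence}

Throughout this section, $\mu$ is an arbitrary probability measure on $[0,1]$.

\begin{theorem}[Consistency]\label{consistency}
Under (A1) and (A2), $\|\bar R-\id\|\to0$ almost surely and in $L^p(\P)$ for all $1\le p<\infty$. Moreover, $\m(s)\to0$ as $s\to\infty$.
\end{theorem}

\begin{theorem}[Rates of convergence]\label{rates}
Assume (A1) and (A2), and let $n\ge1$.
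\begin{enumerate}[label=(\alph*)]
\item With no further assumption,
$$\err(\bar R)\le\sqrt{\frac vn}+10\sqrt{\m(n)}.$$
\item Under (A2$_\alpha$),
$$\err(\bar R)\le\Big(\sqrt v+\frac4\alpha\Big)\frac1{\sqrt n}.$$
\item If $g(y)-g(x)\ge\delta$ for all $x<y$ in $S$, where $0<\delta\le1$, then
$$\err(\bar R)\le\sqrt{\frac vn}+5e^{-n\delta^2/8}.$$
\end{enumerate}
\end{theorem}

\begin{remark}
Parts (b) and (c) strengthen parts (b) and (a) of \cite[Theorem 5.7]{Rab}, respectively. Part (b) also applies to finite catalogues. It gives error $\varepsilon$ from $O(\alpha^{-2}\varepsilon^{-2})$ users when $\alpha\le1$, however many items there are.
\end{remark}

\subsection{Exact asymptotics}

Let $T_k:=Q_k\circ F_\mu$ be user $k$'s ratings, rearranged into the consensus order. An oracle that knew this order could report $R^\circ:=\frac1n\sum_kT_k$. To first order, the knowledge is of no use.

\begin{theorem}[Oracle equivalence and central limit theorem]\label{clt}
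Under (A1) and (A2$_\alpha$), $n\,\E\|\bar R-R^\circ\|^2\to0$. Consequently,
$$\lim_{n\to\infty}n\,\E\|\bar R-\id\|^2=\E[W_2(\mu_1,\mu)^2],$$
and $\sqrt n(\bar R-\id)$ converges in distribution in $L^2(\mu)$ to the centered Gaussian element with covariance kernel $\Cov(T_1(x),T_1(y))$.
\end{theorem}

The limit depends on the users' scales and not on their preferences. The convergence is not uniform over populations: Corollary~\ref{alpha} shows that the worst case at each $n$ does involve $1/\alpha$.

\section{Optimality for each consensus}\label{lowersec}

Now let $\mu=\frac1M\sum_{i=1}^M\delta_{x_i}$, with $M\ge2$ and $x_1<\dots<x_M$. The data form the matrix $(\phi_k(x_{\pi(a)}))_{k\le n,\,a\le M}$, where the permutation $\pi$ is unknown. For a class $\mathcal C$ of such populations, the minimax risk is
$$\mathfrak R_n(\mathcal C):=\inf_{\wh x}\ \sup_{\mathcal C}\ \max_\pi\ \E\Big[\frac1M\sum_{a=1}^M(\wh x_a-x_{\pi(a)})^2\Big],$$
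where $\wh x$ ranges over all estimators. For $\bar R$, the expectation equals $\err(\bar R)^2$ for every $\pi$.

No lower bound in terms of $\m$ can hold for all curves, since a unanimous population reveals the order through a single user. We measure the spread of the qualities and the amount of disagreement as follows.

\begin{definition}
Let $\bar x:=\frac1M\sum_ix_i$ and $\Gamma:=\frac1{M^2}\sum_{i,j}|x_i-x_j|$. For $0<\eta<1$, a function $g$ on $\{x_1,\dots,x_M\}$ is \textbf{$\eta$-diluted} if there is a random permutation $\sigma$ such that
$$g(x_i)=(1-\eta)\,\E[x_{\sigma(i)}]+\eta\bar x\qquad\text{for all }i.$$
\end{definition}

These are the curves that could arise if a fraction $\eta$ of users ranked at random. A curve is $\eta$-diluted for some $\eta$ exactly when $(g(x_i))_i$ lies in the relative interior of the convex hull of the permutations of $(x_i)_i$. That convex hull contains the curve of every population whose users give no ties, so among those only boundary cases are left out.

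Let $\mathcal C(\mu,g)$ be the class of populations that satisfy (A1) and have quality distribution $\mu$ and consensus curve $g$. Let $\mathcal C^+(\mu,g)$ be the union of these classes over translates, that is, over qualities $x_i+t\in[0,1]$ with curve values $g(x_i)+t$. Translation does not change $\m$.

\begin{theorem}[Minimax lower bound]\label{lower}
Let $g$ be strictly increasing and $\eta$-diluted, and set $C:=512/(\eta\Gamma)^2$. For all $n\ge1$:
\begin{enumerate}[label=(\alph*)]
\item $\mathfrak R_n(\mathcal C(\mu,g))\ge\frac14\big(\m(Cn)-e^{-n/16}\big)$.
\item If $\supp\mu\subseteq[1/4,3/4]$, then
$$\frac1{40}\Big(\frac1{\sqrt n}+\sqrt{\m(Cn)}\Big)\le\sqrt{\mathfrak R_n(\mathcal C^+(\mu,g))}\le\sup_{\mathcal C^+(\mu,g)}\err(\bar R)\le\frac1{2\sqrt n}+10\sqrt{\m(n)}.$$
\end{enumerate}
\end{theorem}

\begin{remark}
By (b), $\bar R$ with $\lceil Cn\rceil$ users is within an absolute constant of the best estimator with $n$ users, even if the latter is designed for the given $(\mu,g)$. Whenever $\m(Cn)$ and $\m(n)$ are comparable, as under polynomial decay, the minimax risk has exact order $1/n+\m(n)$. The support condition in (b) gives users room to differ in scale.
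\end{remark}

\begin{corollary}\label{alpha}
Let $0<\alpha\le1$, and let $\mathcal C_{\alpha,M}$ consist of the populations with $M$ equally weighted items that satisfy (A1) and (A2$_\alpha$). Up to absolute constants,
$$\sup_{M\ge2}\sqrt{\mathfrak R_n(\mathcal C_{\alpha,M})}\asymp\min\Big\{1,\frac1{\alpha\sqrt n}\Big\},$$
and $\bar R$ attains this rate.
\end{corollary}

\section{Rating without averaging over ties}\label{ties}

The unmodified estimator $R=\wh Q\circ F_\nu\circ R_0$ also satisfies stronger bounds than were known.

\begin{theorem}\label{original}
Assume (A1) and (A2).
\begin{enumerate}[label=(\alph*)]
\item If $\mu$ has no atoms or $\supp\mu=[0,1]$, then $\|R-\id\|\to0$ almost surely and in $L^p(\P)$ for all $1\le p<\infty$.
\item If $\mu$ is uniform on finitely many atoms and $\delta$ is as in Theorem~\ref{rates}(c), then $\err(R)\le\sqrt{v/n}+8e^{-n\delta^2/8}$.
\item If $\supp\mu=[0,1]$ and (A2$'$) holds, then
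$$\E\Big[\sup_{x\in[0,1]}|R(x)-x|\Big]\le\Big(1+\frac{4+2\beta}\alpha\Big)\sqrt{\frac\pi{2n}}.$$
\end{enumerate}
\end{theorem}

Part (c) has the same estimator and hypotheses as \cite[Theorem 5.7(b)]{Rab}, with the logarithm removed and the $L^2$ norm replaced by the supremum norm.

Part (a) does not extend to every $\mu$. The following example also shows that the clause on purely atomic measures in \cite[Theorem 5.2]{Rab} can fail when there are infinitely many atoms.

\begin{example}\label{counter}
Let $a_0=0$ and $a_l=(1+2^{-l})/8$ for $l\ge1$. Give each of $a_l$ and $1-a_l$ mass $2^{-l-2}$. Each user reports the true qualities, except that the two values in each pair $\{a_l,1-a_l\}$ are exchanged with probability $1/4$, independently across pairs. Then $\mu_k=\mu$ and $g(x)=1/4+x/2$ on the atoms, so (A1) and (A2$_{1/2}$) hold. Also, $R_0$ is the plain average of the ratings.

Almost surely, for every $n$, some pair $l\ge1$ is exchanged by none of the first $n$ users, and then $R_0(a_l)=a_l\le3/16$. Meanwhile $R_0(0)\to1/4$. For all large $n$, we thus have $F_\nu(R_0(0))>\mu(\{0\})=F_\mu(1/8)$. Hence $R(0)\ge1/8$ and $\|R-\id\|\ge1/16$.
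\end{example}

\appendix

\section{Proof of Proposition \ref{rigid}}

Write $\psi=\psi_k=F_k\circ\phi_k$. Every value $t$ of $\psi$ satisfies $\mu(\psi\le t)=t$. By continuity, the range of $\psi$ is therefore an interval $[c,1]$, and $\psi_*\mu$ is Lebesgue measure on $(c,1]$. If $c=1$, we are done, so let $I$ be a component of $\{\psi>c\}\cap(0,1)$.

For $x\in I$ and small $h$, $\psi$ maps $(x-h,x+h)$ into a subinterval of $(c,1]$ of length $2h(|\psi'(x)|+o(1))$. Comparing masses gives $|\psi'(x)|\ge1$. By Darboux's theorem, either $\psi'\ge1$ throughout $I$ or $\psi'\le-1$ throughout $I$. An endpoint of $I$ inside $(0,1)$ would be a minimum of $\psi$, with derivative zero, which the mean value theorem rules out. So $I=(0,1)$. As $\psi$ takes values in $[0,1]$, it is $\id$ or $1-\id$.\qed

\section{Proof of Lemma \ref{oracle} and Lemma \ref{conc}}

\begin{proof}[Proof of Lemma~\ref{oracle}]
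Write $|\cdot|_2$ for the $L^2$ norm over $(X,\xi)$. The variable $V$ is the distributional transform of $R_0(X)$, so $V$ is uniform on $(0,1)$ and $Q_\nu(V)=R_0(X)$ almost surely \cite{Rus}. In particular, $X'\sim\mu$. Since $\bar R(X)=\E_\xi[\wh Q(V)]$, Jensen's inequality gives
$$\|\bar R-\id\|\le|\wh Q(V)-X|_2\le|\wh Q(V)-Q(V)|_2+D=W_2(\wh\mu,\mu)+D.$$
Both $f(R_0(X))=f(Q_\nu(V))$ and $X'=Q(V)$ are nondecreasing functions of $V$, so they are optimally coupled. The pair $(f(R_0(X)),X)$ has the same marginals. Hence
$$|f(R_0(X))-X'|_2\le|f(R_0(X))-X|_2=\|f\circ R_0-\id\|,$$
and the triangle inequality bounds $D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{conc}]
We have $R_0=n^{-2}\sum_{j,k}K_{jk}$. For $j\ne k$, conditioning on $\phi_k$ and using $\E Q_j=Q$ gives $\E[K_{jk}(x)]=g(x)$.

For $n\ge2$, let $U:=\frac1{n(n-1)}\sum_{j\ne k}K_{jk}(x)$. This is a U-statistic of order two with kernel in $[0,1]$, so Hoeffding's inequality \cite[Section 5a]{Hoe} gives
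$$\P\big(\pm(U-g(x))\ge u\big)\le e^{-2\lfloor n/2\rfloor u^2}\le e^{-(n-1)u^2}\qquad(u\ge0).$$
The diagonal terms contribute at most $1/n$ to $|e_n(x)|$. Thus $\pm e_n(x)\ge t$ implies $\pm(U-g(x))\ge(nt-1)/(n-1)$, and
\begin{equation}\label{tail}
\P(\pm e_n(x)\ge t)\le\exp\big(-(nt-1)_+^2/n\big)\qquad(t\in\R).
\end{equation}
This also holds for $n=1$, because $|e_1|\le1$.

(a) For $t\ge0$, we have $(nt-1)_+^2/n\ge nt^2-2t$.

(b) Put $z=t\sqrt n$. We claim that the right side of \eqref{tail} is at most $25\,\P(Z\ge z)$. For $z\le1$, this holds because $\P(Z\ge1)>1/25$. For $z\ge1$, the Mills ratio bound $\P(Z\ge z)\ge e^{-z^2/2}/(\sqrt{2\pi}(1+z))$ gives
$$\frac{e^{-(z-1)^2}}{\P(Z\ge z)}\le\sqrt{2\pi}\,e\,(1+z)e^{-(z-2)^2/2}\le\sqrt{2\pi}\,e\,(3+e^{-1/2})<25.$$
So every half-line has at most $25$ times as much probability under $R_0(x)$ as under $g(x)+Z/\sqrt n$. Integrating over the superlevel sets of $h$ proves the inequality. Applying it to $h(y)=(y-g(x))_+^4$ and $h(y)=(y-g(x))_-^4$ gives $\E[e_n(x)^4]\le75/n^2$.

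(c) The terms $\Pi(K_{jk}-g)$ with $j\ne k$ are centered and identically distributed, and two of them are independent unless they share an index. Each shares an index with at most $4n$ terms. By Cauchy--Schwarz, their sum has expected squared norm at most $4n^3\,\E\|\Pi(K_{12}-g)\|^2$. The $n$ diagonal terms each have norm at most $1$. Dividing by $n^2$ proves the inequality, and the last claim follows from $\Var(K_{12}(x))\le1/4$.
\end{proof}

\section{Proof of Theorems \ref{consistency}, \ref{rates}, and \ref{clt}}

\begin{proof}[Proof of Theorem~\ref{consistency}]
Let $f_0(y):=\sup\{x\in S:g(x)\le y\}$, with $\sup\emptyset=0$. This function is nondecreasing, and $f_0\circ g=\id$ on $S$ by (A2). It is uniformly within $1/N$ of $\frac1N\sum_{l=1}^N\mathbf 1\{f_0\ge l/N\}$. The indicator of an open or closed upper half-line is a pointwise limit of nondecreasing Lipschitz functions with values in $[0,1]$. By dominated convergence, for each $\varepsilon>0$ there is thus a nondecreasing $f:\R\to[0,1]$, with a finite Lipschitz constant $L$, such that $\|f\circ g-\id\|\le\varepsilon$. Lemma~\ref{oracle} and \eqref{mmse} now give
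$$D\le2\varepsilon+2L\|e_n\|,\qquad\sqrt{\m(s)}\le\varepsilon+L/\sqrt s.$$
The second inequality shows that $\m(s)\to0$. By Lemma~\ref{conc}(b),
\begin{equation}\label{summable}
\sum_n\int e_n^4\,d\mu<\infty\qquad\text{almost surely}.
\end{equation}
So $\|e_n\|\to0$, and hence $D\to0$, almost surely. The strong law of large numbers in $L^2(0,1)$ gives $W_2(\wh\mu,\mu)\to0$ almost surely. Lemma~\ref{oracle} then gives almost sure convergence of the loss. The loss is at most $1$, so it also converges in $L^p(\P)$.
\end{proof}

The next two proofs share a consequence of Lemma~\ref{oracle}. Suppose that a function $G$, which may depend on the data, satisfies $G(y)-G(x)\ge a(y-x)$ for all $x<y$ in $S$, where $a>0$. Then
$$f(y):=\min\Big\{1,\ \inf_{x\in S}\big(x+(y-G(x))_+/a\big)\Big\}$$
is nondecreasing and $1/a$-Lipschitz, and $f\circ G=\id$ on $S$. Therefore
\begin{equation}\label{slope}
D\le\frac2a\|R_0-G\|.
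\end{equation}

\begin{proof}[Proof of Theorem~\ref{rates}]
By Lemma~\ref{oracle} and \eqref{scale}, $\err(\bar R)\le\sqrt{v/n}+(\E D^2)^{1/2}$.

(a) Let $Y=g(X)+Z/\sqrt n$. The infimum defining $\m(n)$ is attained by the posterior mean
$$f(y)=\frac{\int x\,e^{-n(y-g(x))^2/2}\,d\mu(x)}{\int e^{-n(y-g(x))^2/2}\,d\mu(x)}.$$
Differentiating gives $f'(y)=n\Cov(X,g(X)\mid Y=y)$, which is nonnegative by (A2). For each $x$, apply Lemma~\ref{conc}(b) to the monotone functions $(f-x)_+^2$ and $(f-x)_-^2$, and add the results. With Lemma~\ref{oracle}, this yields
$$\E D^2\le4\int\E\big[(f(R_0(x))-x)^2\big]\,d\mu(x)\le100\,\E\big[(f(Y)-X)^2\big]=100\,\m(n).$$

(b) Use \eqref{slope} with $G=g$, followed by Lemma~\ref{conc}(c).

(c) Here $S$ is finite. Let $f(y)$ be the smallest $x\in S$ minimizing $|y-g(x)|$. Then $f$ is nondecreasing, and $f(R_0(x))=x$ for all $x\in S$ outside $B:=\{x\in S:|e_n(x)|\ge\delta/2\}$. Lemma~\ref{conc}(a) gives
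\begin{equation}\label{bad}
\E[\mu(B)]\le2e\cdot e^{-n\delta^2/4},\qquad\E D^2\le4\,\E[\mu(B)]\le8e\cdot e^{-n\delta^2/4}.
\end{equation}
Finally, $\sqrt{8e}<5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{clt}]
The idea is that the smooth part of $e_n$ is too flat to reorder any items, while the remaining part has small variance.

Let $\Pi_d$ be the orthogonal projection of $L^2(\mu)$ onto polynomials of degree at most $d$, and let $\Pi_d^\perp:=I-\Pi_d$. Represent $\Pi_du$ as a polynomial using a fixed orthonormal basis of polynomials for this subspace. Then $\Pi_du$ is $L_d\|u\|$-Lipschitz on $[0,1]$, for a finite constant $L_d$ depending only on $d$ and $\mu$. Polynomials are dense in $L^2(\mu)$, so dominated convergence shows that
$$\varepsilon_d^2:=\E\|\Pi_d^\perp(K_{12}-g)\|^2+\E\|\Pi_d^\perp(T_1-\id)\|^2\to0\qquad\text{as }d\to\infty.$$

We first show that $n\E D^2\to0$. On the event $L_d\|e_n\|\le\alpha/2$, we may apply \eqref{slope} with $G=g+\Pi_de_n$ and $a=\alpha/2$, which gives $D\le\frac4\alpha\|\Pi_d^\perp e_n\|$. By Lemma~\ref{conc}(b) and Markov's inequality, the complementary event has probability at most $75(2L_d/\alpha)^4n^{-2}$. Since $D\le1$, Lemma~\ref{conc}(c) gives $\limsup_nn\E D^2\le64\varepsilon_d^2/\alpha^2$. Now let $d\to\infty$.

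Next, fix $u\in(0,1)$ and put $u':=F_\mu(Q(u))$. Then $u'\ge u$ and $Q(u')=Q(u)$, so $Q_k(u')-Q_k(u)$ is nonnegative with mean zero. By Fubini's theorem, almost surely $Q_k=T_k\circ Q$ Lebesgue-almost everywhere. It follows that
$$\E T_1=\id\ \text{ in }L^2(\mu),\qquad\E\|T_1-\id\|^2=v,\qquad\wh Q(V)=R^\circ(X').$$
Put $b_n:=R^\circ-\id$, so that $\|b_n\|\le1$. Use Jensen's inequality, split $b_n$ into $\Pi_db_n+\Pi_d^\perp b_n$, and recall that $X$ and $X'$ both have law $\mu$. This gives
$$\|\bar R-R^\circ\|\le|X'-X+b_n(X')-b_n(X)|_2\le(1+L_d)D+2\|\Pi_d^\perp b_n\|.$$
As $b_n$ is an average of iid centered terms, $n\E\|\Pi_d^\perp b_n\|^2\le\varepsilon_d^2$. Letting $n\to\infty$ and then $d\to\infty$ shows that $n\E\|\bar R-R^\circ\|^2\to0$. The other claims follow from $n\E\|b_n\|^2=v$ and the central limit theorem for iid square-integrable elements of a separable Hilbert space.
\end{proof}

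\section{Proof of Theorem \ref{lower} and Corollary \ref{alpha}}

\begin{proof}[Proof of Theorem~\ref{lower}(a)]
We construct two populations in $\mathcal C(\mu,g)$ and convert any estimator that performs well on both into a function $f$ for \eqref{mmse}. Write $\gamma_i:=g(x_i)$ and $w:=\eta\Gamma/8$. Fix an estimator $\wh x$, which we may take to have entries in $[0,1]$, and let $\rho$ be its maximal risk over $\mathcal C(\mu,g)$.

\emph{Step 1: A weakly informative user.} Let $p_1,\dots,p_M\in[0,1]$ have average $1/2$. Assign the values $x_1,\dots,x_M$ to the items by a uniform random bijection. Independently, draw a uniform matching of the items with $\lfloor M/2\rfloor$ pairs, and independent marks $B_i\sim\mathrm{Bernoulli}(p_i)$. In each pair with unequal marks, give the larger of its two values to the item marked $1$ and the smaller to the other. The user reports the resulting values.

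Two distinct values chosen at random differ on average by $\Gamma':=\frac M{M-1}\Gamma$. Given that $i$ is matched with $j$, its expected rating is therefore $\bar x+\frac{\Gamma'}2(p_i-p_j)$. This match has probability $\lfloor M/2\rfloor/\binom M2$. Summing over $j$, the expected rating of item $i$ is
\begin{equation}\label{weak}
\bar x+\kappa\Big(p_i-\frac12\Big),\qquad\text{where}\quad\kappa:=\frac{\lfloor M/2\rfloor}{M-1}\Gamma'\ge\frac\Gamma2.
\end{equation}

\emph{Step 2: Two populations.} For $b\in\{0,1\}$, the grid $w(\mathbb Z+b/2)$ cuts $\R$ into half-open intervals of length $w$. Group the items into blocks according to the interval containing $\gamma_i$. Let $\mathcal G_b$ be the group of permutations that preserve each block, and let $\bar\gamma_i$ be the average of $\gamma$ over the block of $i$. Set
$$p_i:=\frac12+\frac{\gamma_i-\bar\gamma_i}{\eta\kappa}.$$
These numbers have average $1/2$, and they lie in $[1/4,3/4]$ because $\eta\kappa\ge4w$.

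In population $b$, a user behaves as in Step 1 with probability $\eta$. Otherwise, the user gives item $i$ the rating $x_{\sigma(\tau(i))}$, where $\sigma$ comes from the definition of $\eta$-diluted and $\tau$ is independent and uniform on $\mathcal G_b$. Every user permutes the values $x_i$, so $\mu_k=\mu$, (A1) holds, and $\psi_k=\phi_k$ on the atoms. By \eqref{weak}, the expected rating of item $i$ is
$$(\eta\bar x+\gamma_i-\bar\gamma_i)+(\bar\gamma_i-\eta\bar x)=\gamma_i.$$
So both populations belong to $\mathcal C(\mu,g)$.

\emph{Step 3: Exchanging two items.} Fix $b$, and consider only column orders $\pi\in\mathcal G_b$. The row reported by a user of the second kind has a law that does not depend on $\pi$, since $\tau\pi$ is uniform on $\mathcal G_b$. The procedure of Step 1 treats the items symmetrically once the marks are given. Hence the data matrix can be generated, by a rule not depending on $\pi$, from independent marks $B_{k,a}\sim\mathrm{Bernoulli}(p_{\pi(a)})$ and independent auxiliary randomness whose law does not depend on $\pi$. Let $P_\pi$ be the joint law of these variables.

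Suppose that $i,j$ lie in the same block, and let $\pi':=(i\,j)\circ\pi$. Then $P_\pi$ and $P_{\pi'}$ differ in at most $2n$ marks, and $p_l(1-p_l)\ge3/16$ for all $l$. Since $|p_i-p_j|\le|\gamma_i-\gamma_j|/(4w)$,
\begin{equation}\label{chi}
\E_\pi\Big[\Big(\frac{dP_{\pi'}}{dP_\pi}\Big)^2\Big]\le\Big(1+\frac{16}3(p_i-p_j)^2\Big)^{2n}\le\exp\Big(\frac{2n(\gamma_i-\gamma_j)^2}{3w^2}\Big).
\end{equation}
Define the mean score and the risk of item $i$ by
$$f_i^b:=\frac1{|\mathcal G_b|}\sum_{\pi\in\mathcal G_b}\E_\pi\big[\wh x_{\pi^{-1}(i)}\big],\qquad r_i^b:=\frac1{|\mathcal G_b|}\sum_{\pi\in\mathcal G_b}\E_\pi\big[(\wh x_{\pi^{-1}(i)}-x_i)^2\big].$$
Then $\frac1M\sum_ir_i^b\le\rho$. The map $\pi\mapsto\pi'$ is a bijection of $\mathcal G_b$, and $(\pi')^{-1}(j)=\pi^{-1}(i)$. Therefore
$$f_j^b-x_i=\frac1{|\mathcal G_b|}\sum_{\pi\in\mathcal G_b}\E_\pi\Big[\frac{dP_{\pi'}}{dP_\pi}\big(\wh x_{\pi^{-1}(i)}-x_i\big)\Big].$$
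By Cauchy--Schwarz and \eqref{chi}, whenever $i$ and $j$ share a block (including when $i=j$),
\begin{equation}\label{transfer}
(f_j^b-x_i)^2\le r_i^b\exp\Big(\frac{2n(\gamma_i-\gamma_j)^2}{3w^2}\Big).
\end{equation}

\emph{Step 4: The Gaussian problem.} For each $j$, choose $b(j)\in\{0,1\}$ so that $\gamma_j$ is at distance at least $w/4$ from grid $b(j)$. This is possible because the distances to the two grids add up to $w/2$. For $y\in\R$, let $J=J(y)$ be the smallest index minimizing $|y-\gamma_J|$, and define $f(y):=f_J^{b(J)}$.

Put $s:=8n/w^2=Cn$ and $Y:=\gamma_i+Z/\sqrt s$. Then $J=J(Y)$ satisfies
$$|\gamma_J-\gamma_i|\le\frac{2|Z|}{\sqrt s}=\frac{w|Z|}{\sqrt{2n}}.$$
If $|Z|<\sqrt{n/8}$, this is less than $w/4$, so $i$ and $J$ share a block in population $b(J)$. In that case \eqref{transfer} gives $(f(Y)-x_i)^2\le(r_i^0+r_i^1)e^{Z^2/3}$. In the remaining case, which has probability at most $e^{-n/16}$, the loss is at most $1$. Since $\E[e^{Z^2/3}]=\sqrt3$, averaging over $i$ yields
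\[
\m(Cn)\le2\sqrt3\,\rho+e^{-n/16}\le4\rho+e^{-n/16}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}(b)]
The upper bound is Theorem~\ref{rates}(a). For the lower bound, let $\rho$ be the maximal risk of an estimator $\wh x$ over $\mathcal C^+(\mu,g)$.

Take any population in $\mathcal C(\mu,g)$ whose users permute the values $x_i$. Add to all of user $k$'s ratings an independent shift $\zeta_k\in\{-1/4,1/4\}$ with mean $t\in[0,1/4]$. Then $Q_k=Q+\zeta_k$ on $(0,1]$, so we obtain a member of $\mathcal C^+(\mu,g)$ with qualities $x_i+t$. Compare $t=1/(4\sqrt n)$ with $t=0$, taking $\pi$ to be the identity. The likelihood ratio of the shifts has second moment $(1+16t^2)^n\le e$ under $t=0$. Writing $|u|_M^2:=\frac1M\sum_au_a^2$, the triangle and Cauchy--Schwarz inequalities give
$$t\le\E_t|\wh x-x-t\mathbf 1|_M+\E_t|\wh x-x|_M\le(1+\sqrt e)\sqrt\rho.$$
Hence
\begin{equation}\label{twopoint}
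1/n\le113\rho.
\end{equation}
Since $e^{-n/16}\le6/n$, part (a) now gives $\m(Cn)\le682\rho$. Finally, $\sqrt{113}+\sqrt{682}<40$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{alpha}]
The upper bound follows from Theorem~\ref{rates}(b) and $\err(\bar R)\le1$. For the lower bound, take $x_i=\frac14+\frac{i-1}{2(M-1)}$ and $g(x)=\frac12+\alpha(x-\frac12)$. This curve arises when users report the true values with probability $\alpha$ and a uniform permutation of them otherwise. Moreover, $\mathcal C^+(\mu,g)\subseteq\mathcal C_{\alpha,M}$. For $\alpha>1/2$, the claim follows from \eqref{twopoint}, whose proof applies to this population.

For $\alpha\le1/2$, the curve is $(1-\alpha)$-diluted, and $\Gamma=\frac{M+1}{6M}\ge\frac16$. Theorem~\ref{lower}(b) thus bounds the minimax risk below by $\m(s)/1600$, where $s:=512\cdot144\,n$. Let $q$ be the density of $Y=g(X)+Z/\sqrt s$ and let $f$ be the posterior mean, so that $\m(s)=\E X^2-\int f^2q$. As $M\to\infty$, both $f$ and $q$ converge pointwise, and $f^2q$ has a fixed integrable bound. So $\m(s)$ converges to its value for $X\sim\mathrm{Unif}[1/4,3/4]$.

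This uniform density is at least half of the density $4\cos^2(2\pi(x-\frac12))$ on $[1/4,3/4]$, which has Fisher information $16\pi^2$. The observation $Y$ has Fisher information $\alpha^2s$ about $X$. For a smooth prior vanishing at the endpoints, the van Trees inequality \cite{GL} bounds the Bayes risk below by the reciprocal of the sum of these two informations. The limit of $\m(s)$ is therefore at least $\frac12(\alpha^2s+16\pi^2)^{-1}$, which proves the claim.
\end{proof}

\section{Proof of Theorem \ref{original}}

We use the following consequence of the Dvoretzky--Kiefer--Wolfowitz inequality. Applied to quantile functions, it also removes the logarithm and the support condition from \cite[Theorem 5.4]{Rab}.

\begin{lemma}\label{dkw}
Let $H_1,H_2,\ldots:[0,1]\to[0,1]$ be iid nondecreasing, left-continuous random functions, and let $\Delta_n:=\sup_u|\frac1n\sum_kH_k(u)-\E H_1(u)|$. Then $\E\Delta_n\le\sqrt{\pi/(2n)}$, and $\Delta_n\to0$ almost surely.
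\end{lemma}

\begin{proof}
Take independent uniform variables $\xi_k$, and set $\tau_k:=\max\{u:H_k(u)\le\xi_k\}$, with $\tau_k:=-1$ if the set is empty. Then $\P(\tau_k<u\mid H_k)=H_k(u)$ for all $u\in[0,1]$. Hence $\Delta_n\le\E[\Delta_n'\mid H_1,\dots,H_n]$, where $\Delta_n'$ is the supremum distance between the empirical and true CDFs of the iid variables $\tau_1,\dots,\tau_n$. By \cite{Mas}, $\P(\Delta_n'>t)\le2e^{-2nt^2}$. Integrating and using Jensen's inequality gives $\E\Delta_n\le\sqrt{\pi/(2n)}$ and $\E\Delta_n^4\le n^{-2}$. The latter is summable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{original}]
(a) By \eqref{summable}, almost surely $R_0(x)\to g(x)$ for $\mu$-almost every $x\in S$. For such $x$, (A2) and dominated convergence give
$$F_\nu(R_0(x))=\mu\{y:R_0(y)\le R_0(x)\}\to F_\mu(x).$$
Under either hypothesis, $Q$ is continuous at $F_\mu(x)$ for $\mu$-almost every $x$. Indeed, with full support, $Q$ is continuous everywhere. With no atoms, $F_\mu(X)$ is uniform and so avoids the countably many jumps of $Q$. Lemma~\ref{dkw} shows that $\wh Q\to Q$ uniformly, so $R(x)\to Q(F_\mu(x))=x$ for $\mu$-almost every $x$. Bounded convergence finishes the proof.

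(b) With $M$ equally weighted atoms, $\wh Q$ is constant on each interval $(\frac{i-1}M,\frac iM]$. Thus $R(x)=\bar R(x)$ unless $x$ shares its primitive rating with another atom. Each group of tied atoms has at most one member outside the set $B$ of \eqref{bad}, so $\|R-\bar R\|^2\le2\mu(B)$. By \eqref{bad},
$$\err(R)\le\sqrt{v/n}+\big(\sqrt{8e}+\sqrt{4e}\big)e^{-n\delta^2/8},$$
and $\sqrt{8e}+\sqrt{4e}<8$.

(c) We have $\|e_n\|_\infty\le\|\wh Q-Q\|_\infty+\|\frac1n\sum_k\psi_k-g\|_\infty$. Applying Lemma~\ref{dkw} to $Q_k$ and to $(\psi_k+\beta\,\id)/(1+\beta)$ gives $\E\|e_n\|_\infty\le(2+\beta)\sqrt{\pi/(2n)}$.

Put $h:=2\|e_n\|_\infty/\alpha$. If $y\le x-h$, then $R_0(y)\le R_0(x)$, and if $y>x+h$, then $R_0(y)>R_0(x)$. Hence
$$F_\mu(x-h)\le F_\nu(R_0(x))\le F_\mu(x+h).$$
Full support implies $Q\circ F_\mu=\id$ on $[0,1]$, so $|Q(F_\nu(R_0(x)))-x|\le h$. Therefore $\|R-\id\|_\infty\le\|\wh Q-Q\|_\infty+h$, and it remains to take expectations.
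\end{proof}

\begin{thebibliography}{PSWG26}
\small

\bibitem[BGKL18]{BGKL} J.~Bigot, R.~Gouet, T.~Klein, and A.~L\'opez. Upper and lower risk bounds for estimating the Wasserstein barycenter of random measures on the real line. \emph{Electron. J. Stat.} 12, 2018. arXiv:1606.03933.

\bibitem[BHP26]{BHP} N.~Bourarach, G.~Heck, and V.~Patilea. Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. arXiv:2612.35086, 2026.

\bibitem[BL96]{BL} L.~D. Brown and M.~G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24, 1996.

\bibitem[CFG09]{CFG09} V.~Chernozhukov, I.~Fern\'andez-Val, and A.~Galichon. Improving point and interval estimators of monotone functions by rearrangement. \emph{Biometrika} 96, 2009.

\bibitem[CFG10]{CFG10} V.~Chernozhukov, I.~Fern\'andez-Val, and A.~Galichon. Quantile and probability curves without crossing. \emph{Econometrica} 78, 2010.

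\bibitem[FMR16]{FMR} N.~Flammarion, C.~Mao, and P.~Rigollet. Optimal rates of statistical seriation. arXiv:1607.02435, 2016.

\bibitem[GL95]{GL} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.

\bibitem[GR08]{GR} E.~Greenshtein and Y.~Ritov. Asymptotic efficiency of simple decisions for the compound decision problem. arXiv:0802.1319, 2008.

\bibitem[HNW24]{HNW} Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

\bibitem[Hoe63]{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.

\bibitem[LH25]{LH} Y.~Liang and Y.~Han. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584, 2025.

\bibitem[Mas90]{Mas} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1990.

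\bibitem[MWR17]{MWR} C.~Mao, J.~Weed, and P.~Rigollet. Minimax rates and efficient algorithms for noisy sorting. arXiv:1710.10388, 2017.

\bibitem[PCV22]{PCV} E.~Pilliat, A.~Carpentier, and N.~Verzelen. Optimal permutation estimation in crowd-sourcing problems. arXiv:2211.04092, 2022.

\bibitem[PSWG26]{PSWG} J.~Peng, F.~Stijven, L.~Wang, and P.~B. Gilbert. Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. arXiv:2606.10096, 2026.

\bibitem[PZ16]{PZ} V.~M. Panaretos and Y.~Zemel. Amplitude and phase variation of point processes. \emph{Ann. Statist.} 44, 2016.

\bibitem[Rab24]{Rab} D.~Raban. How should we aggregate ratings? Accounting for personal rating scales via Wasserstein barycenters. arXiv:2410.00865, 2024.

\bibitem[R\"us09]{Rus} L.~R\"uschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{J. Statist. Plann. Inference} 139, 2009.

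\end{thebibliography}

\end{document}
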